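# LEARNING ALL CONDITIONAL QUANTILES ONLINE FROM COMPARISONS WITH UNBOUNDED SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how well all conditional quantiles can be learned from $T$ samples when each output can only be compared with $k$ thresholds. Assume that the kernel is bounded and that the approximation error, integrated over the levels, is $O(\lambda^\gamma)$ with $0<\gamma\le1$. No separate moment or noise condition is imposed. For $k=1$, one suitably tuned run of online quantile regression, with its level varying from $0$ to $1$, has expected integrated excess error $O(T^{-2\gamma/(3\gamma+2)})$. For $k\ge2$, an online algorithm attains $O\big(((1+2^{-k}\log^2T)/T)^{\gamma/(\gamma+1)}\big)$. For the worst kernel, these rates are minimax optimal up to constants, uniformly in $k$. When the conditional density is bounded above and below on an interval containing the quantiles of interest, we also find the exact rates for kernels of polynomial capacity, including Sobolev kernels.

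**Keywords:** quantile regression; varying pinball loss; reproducing kernel Hilbert space; online algorithm; comparison feedback; minimax rate

**2020 MR Subject Classification:** 62G08; 62L20; 62C20

## 1 Introduction

Let $X$ be a separable metric space and $\rho$ a Borel probability measure on $X\times\mathbb R$, with marginal $\rho_X$ and conditional distributions $\rho_x$. The samples $(x_t,y_t)$, $1\le t\le T$, are independent with law $\rho$, and $T\ge2$. Put
$$F_x(v)=\rho_x((-\infty,v)),\qquad f_{\rho,\tau}(x)=\inf\{v:F_x(v)\ge\tau\},\quad 0<\tau<1 .$$
The quantile function $f_{\rho,\tau}$ is the target of the pinball loss $\phi_\tau(u)=u_+-\tau u$. Fix a continuous positive semi-definite kernel $K$ with $K(x,x)\le1$. Write $\mathcal H_K$ for its reproducing kernel Hilbert space and $K_x=K(x,\cdot)$.

Steinwart and Christmann [2] related the excess pinball error to the distance from $f_{\rho,\tau}$, and Hu, Xiang and Zhou [3] analysed an online kernel algorithm for this loss. Wang and Yin [1] allowed the level to change with time. Their scheme is $f_1=0$ and
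$$f_{t+1}=f_t-\eta_t\big\{(\mathbf 1\{y_t<f_t(x_t)\}-\tau_t)K_{x_t}+\lambda_tf_t\big\},\tag{1.1}$$
with $\tau_t\to\tau$. They asked what role the level plays, and they admitted unbounded outputs under a Bernstein moment condition. For one fixed level, optimal or nearly optimal online rates have since been obtained in linear [4] and additive [5] models under density conditions.

This paper starts from two features of (1.1). The scheme sees $y_t$ only through one comparison, as a seller sees a valuation only through the response to a posted price. Also, if $\tau_t$ crosses the whole interval $(0,1)$, one run visits every quantile. We ask whether such a run learns the whole conditional distribution at the best possible rate, and what further comparisons would gain.

**Definition 1** A *$k$-comparison procedure* sees $x_t$ at time $t$ and then asks $k$ successive questions "is $y_t<a$?". Each threshold $a$ may depend on everything seen so far and on an independent random seed. No later question may concern $y_t$. After time $T$ the procedure returns a jointly measurable family $q=(q_\tau)$ of functions on $X$. The case $k=\infty$ means that $y_t$ is observed.

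**Definition 2** Let $\lambda\ge1/T$, $n_t=\min\{t,T+1-t\}$ and $S=\sum_{t=1}^Tn_t$. Divide $(0,1)$ into consecutive intervals $I_1,\dots,I_T$ of lengths $w_t=n_t/S$. The *sweep* is scheme (1.1) with $\tau_t$ the midpoint of $I_t$ and
$$\lambda_t=\lambda,\qquad \eta_t=\frac1{\lambda(1+\delta n_t)},\qquad \delta=\tfrac16(\lambda T)^{-1/3}.$$
It returns $q_\tau=f_t$ for $\tau\in I_t$.

The sweep costs no more than a run at one level, since all its iterates are multiples of partial sums of one kernel expansion.

Suppose, for instance, that the integrated approximation error is $O(\lambda)$. In the worst case over kernels and distributions, we obtain the following rates for the integrated excess error.

| Information on each output | Best possible rate |
|---|---|
| boundedly many thresholds fixed in advance | no better than $T^{-1/3}$ |
| one comparison | $T^{-2/5}$, attained by the sweep |
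| two comparisons | $T^{-1/2}\log T$ |
| the output itself | $T^{-1/2}$ |

The closest earlier work concerns distribution functions. One random comparison per sample gives current status data, with the classical rate $T^{-1/3}$ for the unsquared error [6]. Plancade [7] treated a covariate when the conditional distribution function is smooth in both variables. Meister and Nietert [8] and Okoroafor, Gupta, Kleinberg and Goh [9] studied adaptive comparisons without covariates. The latter found the sample complexity for $k=1$ in their model and asked how it depends on $k$. To our knowledge, the rates below for conditional quantiles under adaptive comparisons are new, including their dependence on $k$.

Several of our tools have known sources. Concavity of the optimal value was used to approximate solution paths in [10], and tracking of a moving minimizer is studied in [11]. Random dyadic intervals are used for range queries in [12], and exponential weights over thresholds are combined with importance sampling in [9]. We also use the weighted averaging of [13] and a variant of the online Newton step [14, 15]. Our lower bound follows the approach to $k$-bit observations in [16, 17].

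## 2 Main Result and Error Analysis

We write the excess generalization error in a form that needs no moment of $y$:
$$\mathcal E_\tau(f)=\int_X\int_{f_{\rho,\tau}(x)}^{f(x)}(F_x(v)-\tau)\,dv\,d\rho_X\in[0,\infty],\qquad \mathcal E(q)=\int_0^1\mathcal E_\tau(q_\tau)\,d\tau .$$
When $y$ is integrable, $\mathcal E_\tau(f)$ is the difference between the pinball errors of $f$ and $f_{\rho,\tau}$. The next comparison inequality shows that $\mathcal E(q)$ controls the whole conditional distribution. Its equality case is the familiar quantile formula for the continuous ranked probability score [18].

**Lemma 1** Let $G_x(v)$ be the Lebesgue measure of $\{\tau:q_\tau(x)<v\}$. Then
$$\int_X\int_{\mathbb R}(G_x(v)-F_x(v))^2\,dv\,d\rho_X\le2\mathcal E(q),\tag{2.1}$$
with equality if $q_\tau(x)$ is nondecreasing in $\tau$.

**Proof** By Fubini's theorem, $\mathcal E(q)$ is the integral over $(x,v)$ of $\int_E|F_x(v)-\tau|\,d\tau$, where $E$ is the symmetric difference of $\{\tau:q_\tau(x)<v\}$ and $(0,F_x(v))$. The set $E$ has measure at least $|G_x(v)-F_x(v)|$ on one side of $F_x(v)$. So the inner integral is at least $\frac12(G_x(v)-F_x(v))^2$. In the monotone case $E$ is the interval between $F_x(v)$ and $G_x(v)$. ∎

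The approximation errors are
$$D_\tau(\lambda)=\inf_{f\in\mathcal H_K}\Big\{\mathcal E_\tau(f)+\frac\lambda2\|f\|_K^2\Big\},\qquad D(\lambda)=\int_0^1D_\tau(\lambda)\,d\tau .$$
For $0<\gamma\le1$ and $D_0>0$, let $\mathcal P_\gamma$ be the class of all $\rho$ with
$$D(\lambda)\le D_0\lambda^\gamma,\qquad 0<\lambda\le1.\tag{2.2}$$
This is the approximation condition of [1], integrated over the levels. It allows atoms, gaps and heavy tails. For example, if $f,1\in\mathcal H_K$ and $y$ is $f(x)$ plus independent Cauchy noise, then (2.2) holds with $\gamma=1/2$. To see this, truncate the noise quantiles at $\pm\lambda^{-1/2}$ and use the equality in (2.1).

For capacity-dependent rates we use a second class. Write $\|\cdot\|$ for the norm of $L^2_{\rho_X}$.

**Definition 3** Fix an interval $I$ with $[1/3,2/3]\subset I\subset(0,1)$, a nondegenerate compact interval $Y_0$, and constants $A\ge1$, $D_0>0$. We say $\rho\in\mathcal Q_\gamma$ if the following hold.

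- For almost every $x$, the restriction of $\rho_x$ to $Y_0$ has a density with values in $[1/A,A]$, and $f_{\rho,\tau}(x)\in Y_0$ for all $\tau\in I$.
- With $\widetilde D_\tau(\lambda)=\inf_{f\in\mathcal H_K}\{\|f-f_{\rho,\tau}\|^2+\lambda\|f\|_K^2\}$, we have $\int_I\widetilde D_\tau(\lambda)\,d\tau\le D_0\lambda^\gamma$ for $0<\lambda\le1$.

For points $x^1,\dots,x^M$, let $\mu_1\ge\dots\ge\mu_M$ be the eigenvalues of $M^{-1}(K(x^i,x^j))_{i,j}$. For $0<s\le1$ we consider an upper and a lower capacity condition, each with some constant $C_K$.

- $(U_s)$ For every finite sequence of points, $\mu_j\le C_Kj^{-1/s}$ for all $j$.
- $(L_s)$ $1\in\mathcal H_K$, and for every $M$ there are $M$ points with $\mu_M\ge M^{-1/s}/C_K$.

Every kernel satisfies $(U_1)$. The kernel $(1+\langle x,x'\rangle)/2$ on the unit ball of $\ell^2$ satisfies $(L_1)$, as orthonormal points show.

The Sobolev space $H^m([0,1]^d)$ with integer $m>d/2$ satisfies both conditions with $s=d/(2m)$. Disjoint bumps on a grid give $(L_s)$. For $(U_s)$, the embedding into $C([0,1]^d)$ has entropy numbers $O(j^{-m/d})$ [19], and the singular values of an operator between Hilbert spaces are at most twice its entropy numbers.

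Put $V=1+2^{-k}\log^2T$ and
$$r(k,s)=\begin{cases}T^{-2\gamma/(3\gamma+2s)},&k=1,\\ (V/T)^{\gamma/(\gamma+s)},&2\le k\le\infty .\end{cases}$$

**Theorem 1** Let $0<\gamma\le1$ and $0<s\le1$. The following hold with constants $c,C>0$ independent of $T$ and $k$.

(i) For every kernel there is an online $k$-comparison procedure with
$$\sup_{\rho\in\mathcal P_\gamma}\mathbb E\,\mathcal E(q)\le C\,r(k,1).$$
For $k=1$ it is the sweep with $\lambda=T^{-2/(3\gamma+2)}$. If $(L_1)$ holds and $D_0$ is large enough, this supremum is at least $c\,r(k,1)$ for every $k$-comparison procedure.

(ii) If $(U_s)$ holds, there is an online $k$-comparison procedure with
$$\sup_{\rho\in\mathcal Q_\gamma}\mathbb E\int_I\|q_\tau-f_{\rho,\tau}\|^2d\tau\le C\,r(k,s).$$
If $(L_s)$ holds and $A,D_0$ are large enough, this supremum is at least $c\,r(k,s)$ for every $k$-comparison procedure.

(iii) Let $(L_1)$ hold, $D_0$ be large enough and $k<\infty$. If the thresholds depend only on the inputs and the seed, then
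$$\sup_{\rho\in\mathcal P_\gamma}\mathbb E\,\mathcal E(q)\ge c\,(kT)^{-\gamma/(2\gamma+1)}.$$

Where the bounds match, the second comparison improves the exponent and later ones only reduce a logarithmic factor. The rate of fully observed data is reached exactly when $k\ge2\log_2\log T-O(1)$.

The upper bounds in (i) come from two inequalities valid for every $\rho$.

**Theorem 2** (a) The sweep satisfies
$$\mathbb E\,\mathcal E(q)\le D(\lambda)+126\,(1+\mathcal E(0))\,(\lambda T)^{-2/3}.\tag{2.3}$$

(b) For $k\ge2$ and $\lambda>0$, the $k$-comparison algorithm (3.6) below satisfies, with an absolute constant $C$,
$$\mathbb E\,\mathcal E_\tau(q_\tau)\le D_\tau(\lambda)+\frac{CV}{\lambda T}\qquad\text{for every }\tau\in(0,1).\tag{2.4}$$

A run devoted to one prescribed level has the standard bound $D_\tau(\lambda)+C/(\lambda T)$ [13]. Thus two comparisons per sample give every level this guarantee, up to a factor $\log^2T$ in the second term.

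Our procedures use the horizon $T$, and their tuning uses the parameters of the class. We do not claim that (i) is sharp for kernels that fail $(L_1)$. For $d=\gamma=k=1$, the Sobolev exponent in (ii) agrees with the anisotropic exponent of [7] for smoothness $(m,1)$.

## 3 Proof of Main Theorem

Fix $\lambda>0$. For $\tau\in[0,1]$ and $f\in\mathcal H_K$ let
$$R_\tau(f)=\int\{\phi_\tau(f(x)-y)-\phi_\tau(-y)\}\,d\rho+\frac\lambda2\|f\|_K^2 .$$
The integrand is at most $\|f\|_K$ in absolute value. So $R_\tau$ is finite and $\lambda$-strongly convex, and its minimizer $g_\tau$ satisfies $\|g_\tau\|_K\le2/\lambda$. Put $\Delta_\tau(f)=R_\tau(f)-R_\tau(g_\tau)$. Since $\mathcal E_\tau(f)+\frac\lambda2\|f\|_K^2=\mathcal E_\tau(0)+R_\tau(f)$, we have
$$\mathcal E_\tau(f)\le D_\tau(\lambda)+\Delta_\tau(f),\qquad \Delta_\tau(f)\ge\frac\lambda2\|f-g_\tau\|_K^2.\tag{3.1}$$

Suppose that, given $f$, the mean of a random element $B$ is a subgradient of $R_\tau$ at $f$. Expanding the square and using strong convexity gives
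$$\mathbb E\|f-\eta B-g_\tau\|_K^2\le(1-\lambda\eta)\mathbb E\|f-g_\tau\|_K^2-2\eta\,\mathbb E\Delta_\tau(f)+\eta^2\mathbb E\|B\|_K^2.\tag{3.2}$$

The next lemma controls the motion of $g_\tau$ without any regularity of $\rho$.

**Lemma 2** The function $m(\tau)=\int g_\tau\,d\rho_X$ is nondecreasing and $\lambda^{-1}$-Lipschitz. For all $\sigma,\tau\in[0,1]$ and $f\in\mathcal H_K$,
$$\lambda\|g_\tau-g_\sigma\|_K^2\le(\tau-\sigma)(m(\tau)-m(\sigma)),\tag{3.3}$$
$$\Delta_\tau(f)\le2\Delta_\sigma(f)+2(\tau-\sigma)^2/\lambda.\tag{3.4}$$
Moreover, with $\psi(\tau)=\tau^2(1-\tau)^2$,
$$\int_0^1\psi(\tau)m'(\tau)\,d\tau\le2\mathcal E(0).\tag{3.5}$$

**Proof** The loss is affine in the level, so $R_\tau(f)=R_\sigma(f)-(\tau-\sigma)\int f\,d\rho_X$. Hence
$$\Delta_\tau(g_\sigma)+\Delta_\sigma(g_\tau)=(\tau-\sigma)(m(\tau)-m(\sigma)),$$
and (3.1) gives (3.3). As $|m(\tau)-m(\sigma)|\le\|g_\tau-g_\sigma\|_K$, the assertions on $m$ follow. The same affine identity gives
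$$\Delta_\tau(f)\le\Delta_\sigma(f)+|\tau-\sigma|\,\|f-g_\tau\|_K\le\Delta_\sigma(f)+\tfrac12\Delta_\tau(f)+(\tau-\sigma)^2/\lambda,$$
which is (3.4).

Let $W(\tau)=R_\tau(g_\tau)$, so that $-\mathcal E_\tau(0)\le W(\tau)\le0$ on $(0,1)$. The difference $W(\tau)-W(\sigma)$ lies between $-(\tau-\sigma)m(\tau)$ and $-(\tau-\sigma)m(\sigma)$. Thus $W'=-m$. Both $\psi$ and $\psi'$ vanish at $0$ and $1$, and $\psi''\le2$. Two integrations by parts give $\int\psi m'=\int\psi''\cdot(-W)\le2\mathcal E(0)$. ∎

**Proof of Theorem 2(a)** Definition 2 gives
$$S\ge\max\{T^2/4,\ n_t^2\},\qquad \min\{\tau_t,1-\tau_t\}=\frac{n_t^2}{2S},\qquad \tau_{t+1}-\tau_t\le\frac{3n_t}{2S}.$$
Since $\lambda\eta_t\le1$, induction gives $\|f_t\|_K\le1/\lambda$. So the expression in braces in (1.1) has norm at most $2$.

Put $a_t=\mathbb E\|f_t-g_{\tau_t}\|_K^2$ and $d_t=\|g_{\tau_{t+1}}-g_{\tau_t}\|_K$. For $t<T$, Young's inequality gives
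$$\mathbb E\|f_{t+1}-g_{\tau_t}\|_K^2\ge\Big(1-\frac{\lambda\eta_t}2\Big)a_{t+1}-\frac{2d_t^2}{\lambda\eta_t}.$$
Insert this in (3.2) and multiply by $w_t/\eta_t=\lambda n_t(1+\delta n_t)/S$. We get
$$2w_t\,\mathbb E\Delta_{\tau_t}(f_t)\le\frac{\lambda\delta n_t^2}{S}a_t-\frac{\lambda(\delta n_t^2+n_t/2)}{S}a_{t+1}+\frac{2\lambda n_t(1+\delta n_t)^2}{S}d_t^2+\frac4{\lambda\delta S}.$$
For $t=T$ the same holds without the two middle terms.

We sum over $t$. Since $\delta\le1/6$ and $n_{t+1}^2\le n_t^2+3n_t$, we have $\delta n_{t+1}^2\le\delta n_t^2+n_t/2$. The terms containing the $a_t$ therefore sum to at most $\lambda\delta a_1/S\le1/(\lambda S)$.

On $[\tau_t,\tau_{t+1}]$ we have $\tau(1-\tau)\ge n_t^2/(16S)$, because $n_{t+1}\ge n_t/2$. By (3.3), the term containing $d_t^2$ is at most
$$\frac{6(n_t^2+\delta^2n_t^4)}{S^2}\big(m(\tau_{t+1})-m(\tau_t)\big)\le6\int_{\tau_t}^{\tau_{t+1}}\Big(\frac1S+256\,\delta^2\psi\Big)m'\,d\tau .$$
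Using $m'\le1/\lambda$ and (3.5), we arrive at
$$2\sum_{t=1}^Tw_t\,\mathbb E\Delta_{\tau_t}(f_t)\le\frac{28}{\lambda T^2}+3072\,\delta^2\mathcal E(0)+\frac{16}{\lambda\delta T}.$$
For $\tau\in I_t$ we have $|\tau-\tau_t|\le1/T$. By (3.1) and (3.4), $\mathbb E\,\mathcal E(q)$ is at most $D(\lambda)+2/(\lambda T^2)$ plus the last bound. Substituting $\delta$ and using $\lambda T\ge1$ proves (2.3). ∎

For $k\ge2$ we run many levels at once. Each level needs the answer to its own comparison. The next lemma estimates all these answers by working with the ranks of the thresholds, so that the law of $y$ plays no part.

**Lemma 3** Let $k\ge2$, $p_1,\dots,p_N\in\mathbb R$, and let $\pi$ be a probability vector. Put $J=\lceil\log_2(2N+1)\rceil$ and $V_N=1+2^{-k}J^2$. From $k$ randomized comparisons of an unknown $y$ one can form $\hat b_1,\dots,\hat b_N$ such that, for every $y$,
$$\mathbb E\hat b_i=\mathbf 1\{y<p_i\},\qquad \sum_i\pi_i\mathbb E\hat b_i^2\le8V_N,\qquad 0\le\hat b_i\le8NV_N/J .$$

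**Proof** List each $p_i$ exactly $\lfloor N\pi_i\rfloor+1$ times. The list has at most $2N$ entries. Pad it arbitrarily to length $2^J-1$, and note that $2^J\le4N$. Sort it increasingly, and let $\beta_r$ indicate that $y$ is less than the $r$th entry. Set $\beta_0=0$ and $\beta_{2^J}=1$. The sequence $\beta_r$ has exactly one jump.

If $k\ge J$, bisection finds every $\beta_r$, and we use the exact values. Otherwise let $L=J-k+2$. With $k-2$ bisection steps we locate the jump in a block of length $2^L$. Outside the interior of this block, let $\hat\beta_r$ be the known value $\beta_r$. Shift the indices so that the block is $[0,2^L]$.

Consider the pairs $(j,a)$ with $0\le j<L$ and $a\in[0,2^L)$ a multiple of $2^{j+1}$. The binary expansion of $r$ gives
$$\beta_r=\sum_{(j,a)}(\beta_{a+2^j}-\beta_a)\,\mathbf 1\{a+2^j\le r<a+2^{j+1}\},\qquad 0<r<2^L .$$
Draw one pair, choosing $(j,a)$ with probability $1/(L2^{L-j-1})$. Spend the last two comparisons on $\beta_a$ and $\beta_{a+2^j}$. Let $\hat\beta_r$ be the corresponding term of the sum divided by this probability.

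Then $\hat\beta_r$ is unbiased, and $0\le\hat\beta_r\le L2^{L-1}\le8NV_N/J$. For each $j$ at most one increment is nonzero, and it affects $2^j$ indices. Summing over the whole list,
$$\sum_r\mathbb E\hat\beta_r^2\le2^J+\sum_{j<L}L2^{L-j-1}2^j=2^J+L^22^{L-1}\le8NV_N .$$
Let $\hat b_i$ be the mean of $\hat\beta_r$ over the copies of $p_i$. There are at least $N\pi_i$ copies, so $\sum_i\pi_i\hat b_i^2\le N^{-1}\sum_r\hat\beta_r^2$. ∎

We shall use that $V\le T$ for $k\ge2$, and that $V_N\le19V$ when $N\le T$.

**Proof of Theorem 2(b)** Let $N=\lceil\sqrt{T/V}\rceil$, $\sigma_i=(i-\frac12)/N$ and $U=(8NV_N/J)^2$. Start from $f_{i,1}=0$. At time $t$, apply Lemma 3 to $y_t$ with thresholds $f_{i,t}(x_t)$ and weights
$$\pi_{i,t}\propto Z_{i,t}=\prod_{l<t}\big(1+\hat b_{i,l}^2/U\big).$$
With the resulting estimates $\hat b_{i,t}$, update
$$f_{i,t+1}=f_{i,t}-\frac2{\lambda(t+1)}B_{i,t},\qquad B_{i,t}=(\hat b_{i,t}-\sigma_i)K_{x_t}+\lambda f_{i,t}.\tag{3.6}$$
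Return $q_\tau=\bar f_i=\frac2{T(T+1)}\sum_{t=1}^Tt\,f_{i,t}$, where $\sigma_i$ is nearest to $\tau$.

The weights turn the averaged bound of Lemma 3 into a bound for each level. Since $u/2\le\log(1+u)\le u$ on $[0,1]$,
$$\frac1{2U}\sum_t\hat b_{i,t}^2\le\log\sum_jZ_{j,T+1}\le\log N+\frac1U\sum_t\sum_j\pi_{j,t}\hat b_{j,t}^2 .$$
Also $U\log N\le64N^2V_N^2\le CVT$. Writing $\xi_{i,t}=\hat b_{i,t}-\sigma_i$ and using $\xi_{i,t}^2\le\hat b_{i,t}^2+1$, we obtain
$$\mathbb E\sum_t\xi_{i,t}^2\le CVT\qquad\text{for every }i.\tag{3.7}$$

Solving (3.6) gives
$$\lambda f_{i,t+1}=-\sum_{l\le t}\frac{2l}{t(t+1)}\xi_{i,l}K_{x_l}.$$
By Jensen's inequality and summation over $t$, $\sum_{t\le T}\|\lambda f_{i,t}\|_K^2\le2\sum_t\xi_{i,t}^2$. Hence $\sum_t\|B_{i,t}\|_K^2\le6\sum_t\xi_{i,t}^2$.

The estimates are conditionally unbiased, so (3.2) applies at level $\sigma_i$. Multiply it by $\lambda t(t+1)/4$ and sum. The distance terms telescope, leaving
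$$\sum_tt\,\mathbb E\Delta_{\sigma_i}(f_{i,t})\le\frac1\lambda\sum_t\mathbb E\|B_{i,t}\|_K^2 .$$
Convexity and (3.7) give $\mathbb E\Delta_{\sigma_i}(\bar f_i)\le CV/(\lambda T)$. Since $N^{-2}\le V/T$, (3.4) and (3.1) prove (2.4). ∎

For the class $\mathcal Q_\gamma$ we precondition the update. Divide $I$ into $N$ equal cells with midpoints $\sigma_i$. Let $[v]$ be the point of $Y_0$ nearest to $v$, and put
$$\Gamma_t=\lambda T\,\mathrm{Id}+\sum_{l\le t}\langle\cdot,K_{x_l}\rangle_KK_{x_l}.$$
At time $t$ we estimate $\mathbf 1\{y_t<p_{i,t}\}$ for the thresholds $p_{i,t}=[f_{i,t}(x_t)]$. If $k\ge2$, we use Lemma 3 with uniform weights. If $k=1$, we ask about one uniformly chosen index, multiply its answer by $N$, and set the other estimates to zero.

In both cases the estimates $\hat b_{i,t}$ are unbiased. Given the past and $x_t$, the mean of $N^{-1}\sum_i(\hat b_{i,t}-\sigma_i)^2$ is at most $V'$, where $V'=N+1$ for $k=1$ and $V'=9V_N$ for $k\ge2$. Starting from $f_{i,1}=0$, set
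$$f_{i,t+1}=f_{i,t}-\big\{4A(\hat b_{i,t}-\sigma_i)+f_{i,t}(x_t)-p_{i,t}\big\}\Gamma_t^{-1}K_{x_t},\tag{3.8}$$
and return $q_\tau(x)=T^{-1}\sum_{t=1}^T[f_{i,t}(x)]$ for $\tau$ in the $i$th cell.

**Lemma 4** If $(U_s)$ holds, $\rho\in\mathcal Q_\gamma$ and $0<\lambda\le1$, then
$$\mathbb E\int_I\|q_\tau-f_{\rho,\tau}\|^2d\tau\le C\Big(\lambda^\gamma+\frac1{N^2}+\frac{V'}{\lambda^sT}\Big),$$
where $C$ depends only on $A,D_0,C_K,s$.

**Proof** Let $\omega_t=\langle K_{x_t},\Gamma_{t-1}^{-1}K_{x_t}\rangle_K$ and $\ell_t=\langle K_{x_t},\Gamma_t^{-1}K_{x_t}\rangle_K=\omega_t/(1+\omega_t)$. Then $0\le\ell_t\le1$. With $\mu_j$ the eigenvalues for the points $x_1,\dots,x_T$, the determinant formula for rank-one updates gives
$$\sum_t\ell_t\le\sum_t\log(1+\omega_t)=\sum_j\log(1+\mu_j/\lambda)\le C\lambda^{-s}.\tag{3.9}$$
The last step uses $(U_s)$ and an integral comparison if $s<1$, and $\sum_j\mu_j\le1$ if $s=1$.

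Fix $i$ and $u\in\mathcal H_K$. At time $t$ abbreviate
$$\xi=\hat b_{i,t}-\sigma_i,\quad d=f_{i,t}(x_t)-p_{i,t},\quad e=p_{i,t}-f_{\rho,\sigma_i}(x_t),\quad z=u(x_t)-f_{\rho,\sigma_i}(x_t).$$
Let $\Psi_t=\langle f_{i,t}-u,\Gamma_{t-1}(f_{i,t}-u)\rangle_K$. Expanding (3.8) gives
$$\Psi_{t+1}-\Psi_t=(e-z)^2-8A\xi(e-z)-(1-\ell_t)(d^2+8A\xi d)+16A^2\ell_t\xi^2 .$$

Given the past and $x_t$, the density bounds show that $\xi$ has mean $\kappa e$ for some $\kappa\in[1/A,A]$. Also $de\ge0$, because $f_{\rho,\sigma_i}(x_t)\in Y_0$. So the third term has nonpositive conditional mean. The first two terms have conditional mean at most
$$2e^2+2z^2-8e^2+8A^2|ez|\le-2e^2+6A^4z^2 .$$
Sum over $t$, use $\Psi_1=\lambda T\|u\|_K^2$, and minimize over $u$. Then average over $i$ and apply (3.9). This yields
$$\frac1{NT}\sum_{i,t}\mathbb E\big\|[f_{i,t}]-f_{\rho,\sigma_i}\big\|^2\le\frac CN\sum_i\widetilde D_{\sigma_i}(\lambda)+\frac{CV'}{\lambda^sT}.$$

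The lower density bound gives $|f_{\rho,\tau}-f_{\rho,\sigma_i}|\le A/N$ for $\tau$ in the $i$th cell. Hence $\widetilde D_{\sigma_i}(\lambda)\le2\widetilde D_\tau(\lambda)+2A^2/N^2$ there. Integration over $\tau$, Jensen's inequality and the triangle inequality finish the proof. ∎

We turn to lower bounds. Since $1\in\mathcal H_K$ under $(L_s)$, an increasing affine change of the output affects only constants. We may therefore take $Y_0=[-1,2]$.

**Lemma 5** Assume $(L_s)$. Let $h_1,\dots,h_n$ be nonzero Lipschitz functions on $\mathbb R$ that vanish outside $[0,1]$, are orthogonal in $L^2(\mathbb R)$, and satisfy $\sum_\nu|h_\nu'|\le1/2$ almost everywhere. Put $\varepsilon_\nu=\int h_\nu^2$, $\varepsilon=\sum_\nu\varepsilon_\nu$ and
$$\Lambda=\sup_\Pi\sum_\nu\varepsilon_\nu\sum_{E\in\Pi,\ |E|>0}\frac1{|E|}\Big(\int_Eh_\nu'\Big)^2,$$
where $\Pi$ ranges over partitions of $[-1,2]$ into at most $2^k$ intervals. For $k=\infty$, replace the inner sum by $\int(h_\nu')^2$. Suppose that
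$$T\Lambda\le\varepsilon^{1-s/\gamma}/6.\tag{3.10}$$
If $A\ge6$ and $D_0$ exceeds a constant depending only on $K,s,\gamma$, then for every $k$-comparison procedure the suprema in Theorem 1(i) and (ii) are at least $\varepsilon/36$.

**Proof** Note that $\varepsilon\le1$. Let $M=\lceil\varepsilon^{-s/\gamma}\rceil$, and let $\rho_X$ be uniform on the points $x^1,\dots,x^M$ given by $(L_s)$. For $\theta\in\{-1,1\}^{M\times n}$ define $\rho_\theta$ by
$$F_{x^i}(v)=\frac{1+v+\Phi_i(v)}3\quad(-1\le v\le2),\qquad \Phi_i=\sum_\nu\theta_{i\nu}h_\nu .$$
The conditional densities lie in $[1/6,1/2]$ on $[-1,2]$. In particular,
$$\mathcal E_\tau(f)\le\tfrac14\|f-f_{\rho,\tau}\|^2.\tag{3.11}$$

We first check that $\rho_\theta$ belongs to both classes. With $c_\tau=3\tau-1$ we have $f_{\rho,\tau}(x^i)-c_\tau=-\Phi_i(f_{\rho,\tau}(x^i))$, and so
$$\int_0^1\|f_{\rho,\tau}-c_\tau\|^2d\tau=\frac1M\sum_i\int\Phi_i^2\,dF_{x^i}\le\frac\varepsilon2 .$$
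By $(L_s)$, the minimum norm interpolant $u_\tau$ of $f_{\rho,\tau}-c_\tau$ satisfies $\|u_\tau\|_K^2\le C_KM^{1/s}\|f_{\rho,\tau}-c_\tau\|^2$. Testing with $c_\tau$ and with $c_\tau+u_\tau$ gives, for $\lambda\le1$,
$$D(\lambda)\le\int_0^1\widetilde D_\tau(\lambda)\,d\tau\le C\big(\lambda+\varepsilon\min\{1,\lambda M^{1/s}\}\big)\le C(1+\varepsilon M^{\gamma/s})\lambda^\gamma\le C'\lambda^\gamma .$$
Thus $\rho_\theta\in\mathcal P_\gamma\cap\mathcal Q_\gamma$.

Given $q$, define $G_x$ as in Lemma 1 and set
$$\hat\theta_{i\nu}=\varepsilon_\nu^{-1}\int(3G_{x^i}(v)-1-v)h_\nu(v)\,dv .$$
By (2.1) and Bessel's inequality,
$$\mathcal E(q)\ge\frac1{18M}\sum_{i,\nu}\varepsilon_\nu(\hat\theta_{i\nu}-\theta_{i\nu})^2 .$$
Let $P_\theta$ be the law of the seed, the inputs and the answers. Let $\theta^{i\nu}$ be $\theta$ with the entry $(i,\nu)$ reversed. Pair $\theta$ with $\theta^{i\nu}$ and use $(a-1)^2+(a+1)^2\ge2$. The inequalities of Pinsker and Jensen then give
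$$\operatorname*{avg}_\theta\mathbb E_\theta\,\mathcal E(q)\ge\frac\varepsilon{18}\Big(1-\sqrt{\mathcal K/2}\Big),\qquad \mathcal K=\operatorname*{avg}_\theta\sum_{i,\nu}\frac{\varepsilon_\nu}{M\varepsilon}\,\mathrm{KL}(P_\theta\|P_{\theta^{i\nu}}).$$

Given the seed, the earlier observations and $x_t$, the answers at time $t$ identify the cell containing $y_t$ in a partition $\Pi$ with at most $2^k$ intervals. Their conditional laws under $\theta$ and $\theta^{i\nu}$ agree unless $x_t=x^i$. In that case their divergence is at most their chi-square distance, which is at most
$$\sum_{E\in\Pi,\ |E|>0}\frac{\big(\frac23\int_Eh_\nu'\big)^2}{|E|/6}=\frac83\sum_{E\in\Pi,\ |E|>0}\frac1{|E|}\Big(\int_Eh_\nu'\Big)^2 .$$
For $k=\infty$ the bound is $\frac83\int(h_\nu')^2$.

Apply the chain rule. All expectations are under the same $P_\theta$, so we may sum over $i,\nu$ inside them. By (3.10), $\mathcal K\le8T\Lambda/(3M\varepsilon)\le4/9$. The average of $\mathbb E_\theta\,\mathcal E(q)$ is therefore at least $\varepsilon/36$.

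Finally, $f_{\rho,\tau}=c_\tau$ for $\tau\notin I$. Set $q_\tau=c_\tau$ there and use (3.11) to obtain the bound for the loss in (ii). ∎

**Proof of Theorem 1** *Upper bounds.* For $f\in\mathcal H_K$ we have
$$\mathcal E_\tau(0)\le\mathcal E_\tau(f)+\|f\|_K\le\mathcal E_\tau(f)+\tfrac12\|f\|_K^2+\tfrac12 .$$
Thus $\mathcal E(0)\le D_0+\frac12$ on $\mathcal P_\gamma$. Theorem 2 with $\lambda=r(k,1)^{1/\gamma}$ now gives the upper bound in (i).

For (ii), write $r=r(k,s)$ and apply Lemma 4 with $\lambda=r^{1/\gamma}$ and $N=\lceil r^{-1/2}\rceil\le T$. If $k=1$, then $V'\le3r^{-1/2}$ and $r^{3/2+s/\gamma}=1/T$. If $k\ge2$, then $V'\le CV$ and $r^{1+s/\gamma}=V/T$. In both cases all three terms are $O(r)$.

*Lower bound for $k=1$.* Here and in the next step, take $s=1$ for part (i). In Lemma 5, let $h_\nu(v)$ be half the distance from $v$ to the complement of $((\nu-1)/n,\nu/n)$. Then $\varepsilon_\nu=1/(48n^3)$ and $\varepsilon=1/(48n^2)$.

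A threshold $a$ contributes to $\Lambda$ only if $0<a<1$. In that case both cells have length at least $1$, and $\sum_\nu h_\nu(a)^2\le1/(16n^2)$. Hence $\Lambda\le\varepsilon/(8n^3)$, and (3.10) holds whenever $T\le n^{3+2s/\gamma}$. The choice $n=\lceil T^{\gamma/(3\gamma+2s)}\rceil$ gives $\varepsilon\ge r(1,s)/192$.

*Lower bound for $k\ge2$.* Let $H_n=\sum_{\nu\le n}1/\nu$. On $[0,1]$ take
$$h_\nu(v)=\sqrt{2\varepsilon_\nu}\,\sin(\pi\nu v),\qquad \varepsilon_\nu=\frac\varepsilon{\nu H_n}.$$
The functions $\sqrt2\cos(\pi\nu v)\mathbf 1_{[0,1]}(v)$ are orthonormal, and so are the functions $|E|^{-1/2}\mathbf 1_E$, $E\in\Pi$. Bessel's inequality, applied to each family in turn, gives
$$\Lambda\le\frac{\pi^2\varepsilon^2}{H_n^2}\min\{2^k,n\}.$$
Put $\alpha=\gamma/(\gamma+s)$. The hypotheses of Lemma 5 hold as soon as
$$\varepsilon n^3\le\frac1{8\pi^2},\qquad \varepsilon^{1/\alpha}\le\frac{H_n^2}{6\pi^2T\min\{2^k,n\}}.$$

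For $n=1$ these conditions allow $\varepsilon=T^{-\alpha}/80$, also when $k=\infty$. For $k<\infty$ and $n=\lceil T^{\alpha/4}\rceil$, we have $H_n\ge\frac\alpha4\log T$ and $n^3\le8T^{3\alpha/4}$. The conditions then allow $\varepsilon=c\,(2^{-k}\log^2T/T)^\alpha$, with $c>0$ depending only on $\alpha$. The larger of these two values is at least a constant times $r(k,s)$. This completes (i) and (ii).

*Part (iii).* Let $n=\lceil(2kT)^{\gamma/(2\gamma+1)}\rceil$ and $M=\lceil n^{1+1/\gamma}\rceil$. Let $\rho_X$ be uniform on $M$ points given by $(L_1)$. The law of the thresholds is now fixed. So some window $((j-1)/n,j/n]$, $1\le j\le n$, receives at most $kT/n\le M/2$ thresholds in expectation.

At $x^i$ let $y=(j-1+\theta_i)/n$, where $\theta\in\{0,1\}^M$. Testing with the constant $(j-1)/n$ and with an interpolant gives
$$D(\lambda)\le C\big(\lambda+n^{-1}\min\{1,\lambda M/n\}\big)\le C'\lambda^\gamma,\qquad 0<\lambda\le1 .$$
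Draw $\theta$ uniformly, and condition on the inputs and the seed. Unless a threshold in the window is used at $x^i$, the bit $\theta_i$ is independent of all answers. In expectation this leaves at least $M/2$ bits unobserved. At each such point the mean excess error at level $\tau$ is at least $\min\{\tau,1-\tau\}/(2n)$. The average of $\mathbb E\,\mathcal E(q)$ is therefore at least $1/(16n)$, which proves (iii). ∎
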